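# Agreement by Chance for Many Views

Claude

*Autonomous unpublished manuscript*

## The Exact Diameter of Co-regularized Classes under Conditional Independence

**Abstract.** Co-regularization is usually justified by the remark that views which are independent given the label can agree on nothing else. On a finite sample this is false, since kernels can memorize. We ask how much such views can agree by chance. We first find the exact worst case, over all bounded kernels and all distributions, of the $L_2$-diameter of the co-regularized class in the directions unrelated to the label. It is an explicit function of the penalty weights, and it is reached when one view fits for free while the others memorize. The number of views may grow with the sample. We then show that pairwise independence suffices for bounded predictors, up to an additive error. Finally we derive a selection procedure that certifies correlation with the labels without using any, and a spectral gap for the averaged graph-Laplacian.

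## 1 Introduction

Many classification tasks come with several descriptions of each object, such as the text of a web page and the links to it, or the images taken by a ring of cameras. Since (Blum & Mitchell, 1998), a common practice is to train one predictor per view and to ask that they agree. Co-regularization (Sindhwani et al., 2005) turns this request into a penalty. The complexity of the resulting class was computed for two views in (Rosenberg & Bartlett, 2007). For $V$ views, (Maillard & Vayatis, 2009) control its Rademacher complexity by a trace and its $L_2$-diameter by a top eigenvalue. They motivate the method by conditional independence of the views, but their formulas hold for any data and do not show what this assumption buys.

Two questions follow. (i) How large can the diameter be, under conditional independence, in directions that have nothing to do with the label? (ii) How does this depend on the number of views and on the agreement weights? We answer both with the exact constant. In the simplest case, take $n$ points and kernels bounded by 1. With high probability, whenever $f^{(1)},\dots,f^{(V)}$ all coincide on the sample with some $\phi$ that has mean zero on each class,

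$$\sum_{v=1}^V\|f^{(v)}\|_v^2\ \ge\ (1-o(1))\,(V-1)\sum_{i=1}^n\phi(x_i)^2 .\tag{1}$$

Memorizing $\phi$ with the identity kernel costs $\sum_i\phi(x_i)^2$. So agreeing by chance costs at least as much as memorizing in all views but one.

The link between agreement and accuracy is classical (Dasgupta et al., 2001), as is the link with canonical correlations (Kakade & Foster, 2007). For general kernels, empirical correlations are controlled by operator concentration (Fukumizu et al., 2007), (Song et al., 2014), (Tropp, 2015). These tools lose at least a factor $\log n$, and so do not reach the scale of (1).

Exact spectral edges are known in specific models, such as Gaussian views (Wachter, 1980), (Bao et al., 2019), and random permutations and matchings (Friedman, 2008), (Bordenave & Collins, 2019). For arbitrary bounded matrices under independent relabelings, (Au et al., 2021) and (Imbert, 2026) describe the bulk of the spectrum. For constant row sums, (Marcus et al., 2018) bound the edge with nonzero probability. Here we must exclude every outlier with high probability, for Gram matrices that may be dense, of unbounded norm and growing in number. Already (1) contains Friedman's bound on the second eigenvalue.

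Section 2 fixes the setting. Section 3 states the main theorems and studies the role of the parameters. Section 4 gives the selection procedure, and Section 5 treats the graph-Laplacian as an example. The main proofs are in the Appendix.

## 2 Setup for Conditionally Independent Views

We observe $n$ i.i.d. points $x_i=(x_i^{(1)},\dots,x_i^{(V)})$ with labels $y_i\in\{-1,1\}$, most of which may be hidden. All probabilities are conditional on the $n$ labels. The labels are *$p$-balanced* if each nonempty class has at least $pn$ points. We write $|\cdot|$ for Euclidean norms and $\preceq$ for the semidefinite order.

**Predictors.** View $v$ has a separable reproducing kernel Hilbert space with measurable kernel $k_v$, norm $\|\cdot\|_v$ and Gram matrix $K^{(v)}$. For $f=(f^{(1)},\dots,f^{(V)})$, the final predictor is $\phi=\frac1V\sum_vf^{(v)}$. Let $F_i=(f^{(v)}(x_i^{(v)}))_v\in\mathbb R^V$. A tilde removes the empirical class means, so $\tilde F_i$ is $F_i$ minus the average of the $F_j$ with $y_j=y_i$.

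**Penalties.** Take weights $\lambda_v>0$ and symmetric weights $c_{v,v'}\ge0$, the same on labeled and unlabeled points. Let $C$ be the symmetric matrix with $z^TCz=\sum_{v\ne v'}c_{v,v'}(z_v-z_{v'})^2$.

**Definition 1 (Co-regularized class).** Set
$$\mathrm{Pen}(f)=\sum_v\lambda_v\|f^{(v)}\|_v^2+\sum_{i=1}^nF_i^TCF_i,\qquad \mathcal J=\{\phi:\mathrm{Pen}(f)\le1\}.$$

These are the Complexity and Agreement terms of (Maillard & Vayatis, 2009). Their Smoothness term only shrinks $\mathcal J$, so our upper bounds remain valid when it is added.

**Definition 2 (Spurious diameter).** Set $D^2=\sup_{\phi\in\mathcal J}\sum_{i=1}^n\tilde\phi(x_i)^2$.

Thus $2D/\sqrt n$ is the empirical $L_2$-diameter of $\mathcal J$ modulo functions of the label.

*Assumption A1:* $k_v(x,x)\le1$ for all $v$ and $x$.

*Assumption A2:* The views of a point are independent given its label.

We use A2 only through the following consequence. The matrices $K^{(v)}$ are independent, and the law of each is invariant under permutations of the points that preserve the labels. So $K^{(v)}$ may also be built from the whole sample in view $v$.

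## 3 Spurious Diameter Bound

### 3.1 Preliminaries

Let $\Lambda=\mathrm{diag}(\lambda_v)$, and let $\Lambda_{-v}$ be $\Lambda$ with $\lambda_v$ replaced by 0. Define
$$d_*^2=\max_v\frac{\mathbf 1^T(C+\Lambda_{-v})^{-1}\mathbf 1}{V^2},\qquad \beta=\min_v\Big(1-\lambda_v\big[(C+\Lambda)^{-1}\big]_{vv}\Big).$$
The number $\beta$ measures the coupling of the least coupled view. It is positive as soon as every view has a positive weight to another one, which we assume. By Cauchy–Schwarz, $\lambda_vz_v^2\le(1-\beta)z^T(C+\Lambda)z$, and hence

$$C+\Lambda_{-v}\succeq\beta\Lambda .\tag{2}$$

*The memorizing model.* Fix a view $v$. Let it be a uniform random sign $\xi_i$ with the linear kernel. Let each other view be uniform on $n^3$ symbols with the identity kernel. All views are independent of each other and of the label.

Suppose $V\le\sqrt n$. With probability at least $1-3/\sqrt n$, no symbol is repeated within a view and $\sum_i\tilde\xi_i^2\ge n-\sqrt n$. Then for any $z\in\mathbb R^V$ we can realize $F_i=\xi_iz$ with

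$$\sum_{v'}\lambda_{v'}\|f^{(v')}\|_{v'}^2=\lambda_vz_v^2+n\,z^T\Lambda_{-v}z .\tag{3}$$

Choosing the best $v$ and $z$, and using (2), gives $D^2\ge\frac{n-\sqrt n}{n+1/\beta}\,d_*^2$.

### 3.2 Explicit Diameter Bound

No kernel and no distribution does asymptotically worse than this model.

**Theorem 1 (Spurious diameter).** *For every $\epsilon\in(0,1)$ there are $a>0$ and $n_0$, depending only on $\epsilon$, with the following property. Let $n\ge n_0$, $2\le V\le n^a$ and $\beta\ge\epsilon$, and let the labels be $\epsilon$-balanced. Under A1 and A2, with probability at least $1-n^{-a}$,*
$$D^2\le(1+\epsilon)\,d_*^2 .$$
*In a memorizing model, $D^2\ge(1-\epsilon)d_*^2$ with at least the same probability.*

Both independence and agreement are needed. For fixed weights, $D^2$ can be of order $n$ if the views are identical or if $C=0$.

The trace that governs the Rademacher complexity does not detect this effect. Under A1 alone, $\sup_{\mathcal J}\phi(x_i)^2\le V^{-2}\mathbf 1^T(C+\Lambda)^{-1}\mathbf 1$, with equality for identity Gram matrices. The worst case of the trace is therefore the same with or without A2.

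Theorem 1 follows from a description of all the quadratic statistics of the views that the norms control.

**Theorem 2 (Quadratic statistics).** *For every $\epsilon\in(0,1)$ there are $a>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $2\le V\le n^a$, and let the labels be $\epsilon$-balanced. Let $M$ be a symmetric matrix such that*
$$M\preceq\Lambda_{-v}\quad\text{for every }v.\tag{4}$$
*Under A1 and A2, with probability at least $1-n^{-a}$, all $f$ satisfy*
$$\sum_{i=1}^n\tilde F_i^T(M-\epsilon\Lambda)\tilde F_i\le\sum_v\lambda_v\|f^{(v)}\|_v^2 .\tag{5}$$

Condition (4) cannot be relaxed. If a fixed matrix $M-\epsilon\Lambda$ violates it, then (3) shows that (5) fails in a memorizing model with probability tending to one.

### 3.3 Asymptotics

Let all $\lambda_v$ equal $\lambda$. Since $(C+\Lambda)^{-1}\mathbf 1=\mathbf 1/\lambda$, the Sherman–Morrison formula gives
$$d_*^2=\frac1{\lambda V}\Big(1+\frac1{\beta V}\Big).$$
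The $O(V^2)$ agreement weights thus act only through $\beta$.

*Uniform agreement.* If all weights equal $c$, then $\beta=\frac{V-1}V\cdot\frac{2cV}{2cV+\lambda}$ and
$$d_*^2=\frac1{V-1}\Big(\frac1\lambda+\frac1{2cV^2}\Big).$$
Agreement removes the second term and leaves the first. Taking $\lambda=1$ and $c$ large gives (1).

*Best weights.* We have $\beta\le\frac1V\sum_j\nu_j/(\nu_j+\lambda)$, where the $\nu_j$ are the $V-1$ largest eigenvalues of $C$. By concavity, uniform weights minimize $d_*$ for a given total weight.

*Many views.* If $V\to\infty$ with $\log V=o(\log n)$ and $\beta$ bounded below, the worst case of $D^2$ is $(1+o(1))/(\lambda V)$. The agreement graph need not even be connected. Coupling the views in disjoint pairs, with weights of order $\lambda$, is asymptotically as good as coupling all pairs.

### 3.4 Pairwise Independent Views

With many views, A2 is a strong assumption. For bounded predictors it can be weakened.

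**Theorem 3 (Pairwise independence).** *Assume A1, and that the views are pairwise independent given the label. Let $n^{1/60}\ge\max(V,8)$, and let $M$ satisfy (4). With probability at least $1-n^{-1/60}$, all $f$ whose components take values in $[-1,1]$ satisfy*
$$\sum_{i=1}^n(F_i-\bar F_{y_i})^TM(F_i-\bar F_{y_i})\le\sum_v\lambda_v\big(\|f^{(v)}\|_v^2+37\,n^{59/60}\big),$$
*where $\bar F_y$ is the population mean of $(f^{(v)})_v$ in class $y$.*

The additive error cannot be replaced by the relative error of (5). Take the three views $\xi$, $\xi'$ and $\xi+\xi'$, with $\xi,\xi'$ independent and uniform in $\mathbb Z_n$, and identity kernels. Count the pairs of identical points that share no value with any other point. This count has mean tending to $e^{-3}/2$ and a bounded second moment, so it is nonzero with probability bounded below. For the indicator of such a pair, the norms sum to 3, while $(V-1)\sum_i\tilde\phi(x_i)^2\to4$.

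## 4 Diameter-Based Parameter Selection

Theorem 1 says that any diameter beyond $d_*$ must come from the labels. For $\theta=(\lambda,c)$, let
$$\hat d^{\,2}(\theta)=\max_{\phi\in\mathcal J}\sum_i(\phi(x_i)-\bar\phi)^2,$$
where $\bar\phi$ is the mean over the whole sample, and let $\hat\phi_\theta$ attain the maximum. These are given by the top eigenpair of the centered Gram matrix of the co-regularized kernel (Rosenberg et al., 2009). No label is needed to compute them. This suggests the following procedure.

- Fix a finite set $\Theta$ of parameters with $\beta\ge\epsilon$.
- Compute $r(\theta)=(1+\epsilon)\,d_*^2(\theta)/\hat d^{\,2}(\theta)$ for each $\theta\in\Theta$.
- Output a minimizer $\theta^*$, the predictor $\hat\phi_{\theta^*}$ and the certificate $r=r(\theta^*)$.

**Proposition 1 (Certificate).** *In the setting of Theorem 1, the following holds with probability at least $1-|\Theta|n^{-a}$. If $r<1$, the squared empirical correlation of $\hat\phi_{\theta^*}$ with the labels is at least $1-r$. Moreover, for some threshold and orientation, $\hat\phi_{\theta^*}$ misclassifies at most a fraction $r/(1-r)$ of the sample.*

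*Proof:* By Theorem 1 and a union bound, the within-class sum of squares is at most $r\hat d^{\,2}$. The between-class sum is then at least $(1-r)\hat d^{\,2}$, which is the first claim. It is also at most $n\Delta^2/4$, where $\Delta$ is the distance between the class means. With the threshold at their midpoint, each error adds at least $\Delta^2/4$ to the within-class sum. $\square$

Labels are then needed only to choose a threshold and a sign. The constant $d_*$ cannot be lowered, because in a memorizing model $\hat d\ge(1-o(1))d_*$ although the data are independent of the labels.

## 5 Example: The Averaged Graph-Laplacian

The Smoothness term uses the average $L=\frac1V\sum_vL^{(v)}$ of one Laplacian per view. Suppose each graph is simple, has minimum degree at least $k$, and is built from its own view by a rule that treats the points symmetrically. One example is the symmetrized $k$-nearest-neighbor graph in any metric space, with ties broken at random.

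**Proposition 2 (Spectral gap).** *Fix $V\ge2$, $k\ge1$ and $p>0$. Under A2 and with $p$-balanced labels, with probability tending to one, every $z\in\mathbb R^n$ with mean zero on each class satisfies*
$$z^TLz\ge\frac{\big(\sqrt{k(V-1)}-1\big)^2-o(1)}V\,|z|^2 .$$

*Proof:* Let $s=\sqrt{k(V-1)}-1$, which we may assume positive, and let $\varrho=s+ks/(s+1)$. Keep only $k$ edges at a vertex $i$ and minimize over the neighbors. This gives $z^T(L^{(v)}+sI)z\ge\varrho z_i^2$ for all $z$. Hence $K^{(v)}=\varrho(L^{(v)}+sI)^{-1}$ has diagonal at most 1. For centered $z$, (1) gives $Vz^TLz\ge((V-1)\varrho-Vs-o(1))|z|^2$, and $(V-1)\varrho-Vs=s^2$. $\square$

With one class and random perfect matchings, this is the bound $2\sqrt{V-1}+o(1)$ of (Friedman, 2008) on the second eigenvalue of a random regular graph.

## 6 Discussion and Conclusion

We have determined how much conditionally independent views can agree by chance. The worst case over all kernels and distributions reduces to $V$ matrix inequalities of size $V$, one for each choice of the view that fits for free.

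The results concern the observed sample, and our values of $a$ and $n_0$ are far from practical. Some restriction on $V$ is needed in Theorem 2, since among exponentially many pairs of random sign views one pair coincides on the sample. We have not determined the true range of $V$, nor treated $\beta\to0$. The exact worst case with a nonzero Smoothness term also remains open.

## References

- Au, B., Cébron, G., Dahlqvist, A., Gabriel, F., Male, C.: Freeness over the diagonal for large random matrices. Ann. Probab. 49 (2021)
- Bao, Z., Hu, J., Pan, G., Zhou, W.: Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. Ann. Statist. 47 (2019)
- Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. 41 (2012)
- Blum, A., Mitchell, T.: Combining labeled and unlabeled data with co-training. In: COLT (1998)
- Bordenave, C., Collins, B.: Eigenvalues of random lifts and polynomials of random permutation matrices. Ann. Math. 190 (2019)
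- Dasgupta, S., Littman, M., McAllester, D.: PAC generalization bounds for co-training. In: NIPS (2001)
- Friedman, J.: A proof of Alon's second eigenvalue conjecture and related problems. Mem. AMS 195 (2008)
- Friedman, J., Kahn, J., Szemerédi, E.: On the second eigenvalue of random regular graphs. In: STOC (1989)
- Fukumizu, K., Bach, F., Gretton, A.: Statistical consistency of kernel canonical correlation analysis. JMLR 8 (2007)
- Imbert, A.: Convergence rate of the diagonal-valued Cauchy-transform for permutation invariant random matrices. arXiv:2603.02068 (2026)
- Kakade, S., Foster, D.: Multi-view regression via canonical correlation analysis. In: COLT (2007)
- Maillard, O.-A., Vayatis, N.: Complexity versus agreement for many views. In: ALT (2009)
- Marcus, A., Spielman, D.A., Srivastava, N.: Interlacing families IV: bipartite Ramanujan graphs of all sizes. SIAM J. Comput. 47 (2018)
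- Maurey, B.: Construction de suites symétriques. C. R. Acad. Sci. Paris 288 (1979)
- Rosenberg, D., Bartlett, P.L.: The Rademacher complexity of co-regularized kernel classes. In: AISTATS (2007)
- Rosenberg, D., Sindhwani, V., Bartlett, P.L., Niyogi, P.: Multiview point cloud kernels for semisupervised learning. IEEE Signal Process. Mag. 26 (2009)
- Sindhwani, V., Niyogi, P., Belkin, M.: A co-regularization approach to semi-supervised learning with multiple views. In: ICML Workshop on Learning with Multiple Views (2005)
- Song, L., Anandkumar, A., Dai, B., Xie, B.: Nonparametric estimation of multi-view latent variable models. In: ICML (2014)
- Srivastava, N., Vershynin, R.: Covariance estimation for distributions with $2+\varepsilon$ moments. Ann. Probab. 41 (2013)
- Tropp, J.A.: An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8 (2015)
- Wachter, K.W.: The limiting empirical measure of multiple discriminant ratios. Ann. Statist. 8 (1980)

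## Appendix - Proofs

### Proof of Theorem 1

The lower bound was proved in Section 3.1. For the upper bound, the definition of $d_*$ gives $\mathbf 1\mathbf 1^T/(V^2d_*^2)\preceq C+\Lambda_{-v}$ for every $v$. By (2) and $\beta\ge\epsilon$, the matrix
$$M=\Big(1-\frac\epsilon2\Big)\frac{\mathbf 1\mathbf 1^T}{V^2d_*^2}+\frac{\epsilon^2}2\Lambda-C$$
therefore satisfies (4). Apply Theorem 2 with $\epsilon^2/2$, and use $\sum_i\tilde F_i^TC\tilde F_i\le\sum_iF_i^TCF_i$. We get $(1-\epsilon/2)\sum_i\tilde\phi(x_i)^2\le d_*^2\,\mathrm{Pen}(f)$. $\square$

### Proof of Theorem 2

As in (Friedman et al., 1989), small and large entries are treated separately. For the small ones we reveal the points one at a time and update the inverse of a quadratic form. This idea comes from the barrier method of (Batson et al., 2012) and (Srivastava & Vershynin, 2013). Our update has mean zero, and this is what gives the exact constant.

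Replacing $f^{(v)}$ by $\sqrt{\lambda_v}f^{(v)}$ and $M$ by $\Lambda^{-1/2}M\Lambda^{-1/2}$, we assume $\Lambda=I$. Then (4) says that $I-M$ is positive definite and that its inverse has diagonal at most 1. Raising this diagonal to 1 only increases $M$. So we may assume

$$M=I-\Gamma^{-1},\qquad\Gamma\succ0,\qquad\Gamma_{vv}=1.\tag{6}$$

By Cauchy–Schwarz, $z^TMz\le|z|^2-\max_vz_v^2$.

**Lemma 1.** *Let $\delta=n^{-1/60}\le1/8$ and $V\le1/\delta$. Let $\mu_1,\dots,\mu_V$ be probability measures on the unit ball of a separable Hilbert space. Let $\zeta_{v,t}$, $t\le N\le n$, be adapted vectors. Given the past, assume that $\zeta_{1,t},\dots,\zeta_{V,t}$ are pairwise independent and that the law of $\zeta_{v,t}$ is at most $\mu_v/\delta$. Let $\Psi_t$ have columns $\psi_{v,t}=\zeta_{v,t}-\mathbb E_{t-1}\zeta_{v,t}$, and let $M$ satisfy (6). With probability at least $1-\delta$, there is a set $B$ of at most $\delta n$ times such that*
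$$\sum_{t\notin B}\Psi_tM\Psi_t^*\preceq(1+8\delta)I+\delta n\sum_v\int\zeta\zeta^*\,d\mu_v .$$

*Proof:* Let $T=\delta^{-1}\sum_v\int\zeta\zeta^*d\mu_v$ and $\tau=\delta^{22}$. Note that $\sum_v\mathbb E_{t-1}\psi_{v,t}\psi_{v,t}^*\preceq\sum_v\mathbb E_{t-1}\zeta_{v,t}\zeta_{v,t}^*\preceq T$.

*The process.* Start from $\Sigma_0=(1-4\delta)I$. At time $t$, first set
$$\hat\Sigma_t=(\Sigma_{t-1}^{-1}+\eta_tT)^{-1}.$$
Here $\eta_t=\delta^3$ if $\|T^{1/2}\Sigma_{t-1}T^{1/2}\|\le\tau$. Otherwise $\eta_t=1/\tau$, and we call the step a *reset*. Each eigenvalue $x$ of $T^{1/2}\Sigma_{t-1}T^{1/2}$ becomes $x/(1+\eta_tx)$. Hence $\|T^{1/2}\hat\Sigma_tT^{1/2}\|\le\tau$ always, and a reset lowers the trace of this operator by at least $\tau/2$.

Next let $G_t=\Psi_t^*\hat\Sigma_t\Psi_t$ and $p_t=\mathbb P_{t-1}(G_t\not\preceq I)$. If $G_t\preceq I$ and $p_t\le\delta^{10}$, we accept $t$ and set
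$$\Sigma_t=\hat\Sigma_t+\hat\Sigma_t\Psi_t(\Gamma-I)\Psi_t^*\hat\Sigma_t .$$
Otherwise we put $t$ in $B$ and set $\Sigma_t=\hat\Sigma_t$.

At an accepted time, $U=\hat\Sigma_t^{1/2}\Psi_t$ is a contraction. So $I+U(\Gamma-I)U^*$ is the compression of $I\oplus\Gamma$ by the isometry $((I-UU^*)^{1/2},U^*)$. It is thus positive and invertible. Its inverse is at most the compression of $I\oplus\Gamma^{-1}$, which is $I-UMU^*$. Hence $0\prec\Sigma_t^{-1}\preceq\hat\Sigma_t^{-1}-\Psi_tM\Psi_t^*$. Summing over time,

$$\sum_{t\notin B}\Psi_tM\Psi_t^*\preceq(1+8\delta)I+\Big(\sum_t\eta_t\Big)T.\tag{7}$$

It remains to show that resets and rejections are rare.

*A supermartingale.* Fix $\zeta$ in the unit ball, and set
$$X_t=\zeta^*\Sigma_t\zeta,\qquad\Delta_t=\zeta^*(\Sigma_{t-1}-\hat\Sigma_t)\zeta,\qquad h_t=\zeta^*\hat\Sigma_tT\hat\Sigma_t\zeta .$$
We have $h_t\le\tau X_{t-1}$. The identity $\Sigma_{t-1}-\hat\Sigma_t=\hat\Sigma_t(\eta_tT+\eta_t^2T\Sigma_{t-1}T)\hat\Sigma_t$ gives $\Delta_t\ge\delta^3h_t$. With $Z_v=\zeta^*\hat\Sigma_t\psi_{v,t}$,
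$$X_t=X_{t-1}-\Delta_t+1_{t\notin B}\,Y_t,\qquad Y_t=\sum_{v\ne v'}\Gamma_{vv'}Z_vZ_{v'} .$$
Pairwise independence gives $\mathbb E_{t-1}Y_t=0$ and
$$(\mathbb E_{t-1}Y_t^2)^{1/2}\le V\sum_v\mathbb E_{t-1}Z_v^2\le h_t/\delta .$$
If $p_t\le\delta^{10}$, Cauchy–Schwarz on the rejection event gives $|\mathbb E_{t-1}1_{t\notin B}Y_t|\le\delta^4h_t\le\Delta_t/2$. If $p_t>\delta^{10}$, this term is zero. Thus $\mathbb E_{t-1}X_t\le X_{t-1}-\Delta_t/2$. Since $X_t\ge0$,

$$\mathbb E\sum_t\Delta_t\le2,\qquad\mathbb E\sum_th_t\le2\delta^{-3}.\tag{8}$$

Stop when $X_t$ first exceeds $1-3\delta$. Up to that time $h_t\le\tau$, so the stopped martingale part of $X_t$ has variance at most $2\tau\delta^{-5}$. The drift is nonpositive, so Chebyshev's inequality gives

$$\mathbb P\big(\max_tX_t>1-3\delta\big)\le2\tau\delta^{-7}.\tag{9}$$

*Resets.* Integrate (8) against $\delta^{-1}\sum_v\mu_v$. This gives $\mathbb E\sum_t\mathrm{tr}\,T(\Sigma_{t-1}-\hat\Sigma_t)\le2\delta^{-2}$, so the expected number of resets is at most $4\delta^{-24}$. Except with probability $4\delta^{11}$, there are at most $\delta^{25}n$ of them. In that case $\sum_t\eta_t\le2\delta^3n\le\delta^2n$.

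*Rejections.* By (9), Fubini and the bound on the conditional laws, the probability that $\zeta_{v,t}^*\hat\Sigma_t\zeta_{v,t}>1-3\delta$ for some $v$ is at most $2\tau\delta^{-9}$. The conditional mean $m$ of $\zeta_{v,t}$ satisfies $mm^*\preceq T$, so $m^*\hat\Sigma_tm\le\tau$. Outside the event just bounded, the diagonal of $G_t$ is therefore at most $(\sqrt{1-3\delta}+\sqrt\tau)^2\le1-\delta$.

By pairwise independence, for each $v$,
$$\mathbb E_{t-1}\Big[1_{(G_t)_{vv}\le1}\sum_{v'\ne v}(G_t)_{vv'}^2\Big]\le\tau .$$
So, except with further probability $\tau\delta^{-3}$, the off-diagonal part of $G_t$ has Frobenius norm at most $\delta$. Hence $\mathbb Ep_t\le3\tau\delta^{-9}$, and $\mathbb P(t\in B)\le\delta^{-10}\mathbb Ep_t\le3\delta^3$. This gives $\mathbb P(|B|>\delta n)\le3\delta^2$, and (7) concludes. $\square$

**Reduction to bounded matrices.** Let $\rho\in(0,1/2)$ be small. Replace $\Gamma$ by $(1-\rho)\Gamma+\rho I$. The new matrix $M'$ has norm at most $1/\rho$, and $M\preceq(1-\rho)M'+\rho I$. So it suffices to treat $M'$, which we again call $M$.

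Let $\Pi$ be the projection that removes class means, and set
$$A_v=(1+2\rho)\big[(\Pi K^{(v)}\Pi+\rho I)^{-1}+\rho I\big].$$
The centered vector $g_v$ of values of $f^{(v)}$ satisfies

$$g_v^TA_vg_v\le(1+2\rho)\big(\|f^{(v)}\|_v^2+\rho|g_v|^2\big).\tag{10}$$

If the factors $\Pi$ were omitted, the diagonal of $A_v^{-1}$ would be at most $(1+\rho)/(1+2\rho)\le1-\rho/2$. Inserting them changes $A_v^{-1}$ by a matrix of rank at most 4 and norm at most $1/\rho$. Put $\kappa=8/\rho^2$. Then at most $\kappa$ diagonal entries of $A_v^{-1}$ exceed 1, and we call these positions *exceptional*. Also $\kappa^{-1}I\preceq A_v\preceq\kappa I$ and $\|M\|\le\kappa$.

By invariance, we may regard the $A_v$ as fixed and place point $i$ at position $\pi_v(i)$ in view $v$. The $\pi_v$ are independent uniform permutations that preserve the classes. For any $g=(g_v)\in(\mathbb R^n)^V$, write $F_{iv}=g_v(\pi_v(i))$ and $A(g)=\sum_vg_v^TA_vg_v$.

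Fix $\epsilon\in(0,1)$ and $p$-balanced labels. From now on $n$ is large in terms of $\epsilon,\kappa,p$. We prove that for some $a>0$ and $V\le n^a$, with probability at least $1-n^{-a}$,

$$\sum_iF_i^TMF_i\le A(g)+14\epsilon|g|^2\quad\text{for all }g\text{ with zero class means.}\tag{11}$$

The left side is at most $|g|^2$. So (10) and (11), divided by $1+2\rho$, give (5) with error $O(\epsilon+\rho)$. This proves Theorem 2.

**Lemma 2.** *Fix $\sigma\in(0,1)$ and let $V\le n^{\sigma\epsilon/8}$. For large $n$, with probability at least $1-n^{-\sigma\epsilon/4}$, all $g$ and all sets $S$ of at most $n^{1-\sigma}$ points satisfy*
$$\sum_{i\in S}\Big(|F_i|^2-\max_vF_{iv}^2\Big)\le A(g)+4\epsilon|g|^2 .$$

*Proof:* Let $|g|=1$. Put $\theta_j=(1+\epsilon)^{-j/2}$ for $0\le j\le J$, where $J$ is the first index with $\theta_J\le1/n$. Round each $F_{iv}$, $i\in S$, toward zero to $0$ or some $\pm\theta_j$. In the second case we call $(i,v)$ a *slot of level $j$*. Rounding loses squared mass at most $\epsilon+V/n$.

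*Greedy selection.* Let $R_v$ be the off-diagonal part of $A_v^{-1}$, so that $\|R_v\|\le\kappa$. Start from $h_v=0$ and go through the levels $j=0,\dots,J$. At level $j$, copy rounded values of that level into $h_v$, one at a time and at their positions $\pi_v(i)$. Use only non-exceptional positions, and continue as long as some choice preserves $h_v^TR_vh_v\le\epsilon|h_v|^2$. The remaining slots of level $j$ are *dropped*.

Let $h_{v,j}$ be the vector after level $j$. By maximality, a dropped slot of level $j$ is at an exceptional position or at one where $|R_vh_{v,j}|>\epsilon\theta_j/2$. There are at most $5\kappa^2/(\epsilon\theta_j)^2$ such positions. For the final vectors,

$$g_v^TA_vg_v\ge2g_v^Th_v-h_v^TA_v^{-1}h_v\ge(1-\epsilon)|h_v|^2 .\tag{12}$$

*Counting.* Suppose there are $m_j$ slots of level at most $j$, that they involve $t_j$ points, and that $r_j$ of them are dropped. We claim that with the stated probability, for all $S,g,j$,

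$$m_j\theta_j^2>1/\log^2n\quad\Longrightarrow\quad r_j\le t_j+\epsilon m_j .\tag{13}$$

Fix $j$ and values $m,t,r$ that violate (13), so that $t<r\le m\le Vt$. There are at most $(3n/t)^t(3V)^m(4J+4)^m$ ways to choose the points, the slots, and the level, sign and status of each slot. Only choices of total squared mass at most 1 can occur.

For one such choice, reveal the positions of the kept slots. They determine all $h_{v,j'}$ with $j'\le j$. Each dropped slot must now fall in a known set of at most $5\kappa^2\epsilon^{-2}m\log^2n$ positions. When these slots are revealed in turn, each is uniform on at least $pn/2$ positions. So the probability is at most $(Wt/n)^r$, with $W=10\kappa^2V\log^2n/(p\epsilon^2)$.

Since $r-t>\epsilon m$, the total over all choices is at most
$$\big(36VW(J+1)\,n^{-\sigma\epsilon}\big)^m\le n^{-\sigma\epsilon m/2}.$$
Summing over $j$, over $m\ge1$ and over $t,r\le m$ proves the claim.

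*Summation.* With $\theta_{J+1}=0$, the dropped squared mass is $\sum_jr_j(\theta_j^2-\theta_{j+1}^2)$. By (13), it is at most $\sum_{i\in S}\max_vF_{iv}^2+\epsilon+(J+1)/\log^2n$. Hence
$$\sum_v|h_v|^2\ge\sum_{i\in S}\Big(|F_i|^2-\max_vF_{iv}^2\Big)-2\epsilon-o(1),$$
and (12) concludes. $\square$

For a set $S$ of points, define
$$Q_S(g)=A(g)+5\epsilon|g|^2-\sum_{i\in S}F_i^TMF_i .$$
Let $\mathcal G_S$ be the set of $g$ with $|g|\le1$ and $F_{iv}^2\le n^{\sigma-1}$ for all $i\notin S$ and all $v$. Both $Q_S$ and $\mathcal G_S$ depend only on the restrictions of the $\pi_v$ to $S$. For $i\notin S$, let $\check F_i$ be $F_i$ minus its class mean over the points outside $S$. Set
$$\Omega_S=\sup_{g\in\mathcal G_S}\Big[\sum_{i\notin S}\check F_i^TM\check F_i-Q_S(g)\Big].$$

**Lemma 3.** *Fix $\sigma\in(0,1/200]$ and let $V\le n^{\sigma/4}$. For large $n$, with probability at least $1-1/n$, every $S$ with $|S|\le n^{1-3\sigma}$ and $Q_S\succeq\epsilon I$ satisfies $\Omega_S\le4\epsilon$.*

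*Proof:* Fix $S$ and condition on restrictions for which $Q_S\succeq\epsilon I$.

*The median.* Give $\mathbb R^{nV}$ the squared norm $(1+\epsilon)Q_S$. The matrix $Q_S^{-1}-(A+5\epsilon I)^{-1}$ has rank at most $V|S|$ and is at most $I/\epsilon$. So at most $V(|S|/\epsilon^2+\kappa)$ coordinate functionals have norm greater than 1. Replace those by 0. For $g\in\mathcal G_S$, this changes $(F_i)_{i\notin S}$ by a vector of squared norm $O(Vn^{-2\sigma})$. It therefore changes $\sum_{i\notin S}\check F_i^TM\check F_i$ by $o(1)$.

Reveal the points outside $S$ in order, omitting the last $\lceil\delta n\rceil$ of each class, where $\delta=n^{-1/60}$. Let $\zeta_{v,t}$ represent the functional at position $\pi_v(t)$. Let $\mu_v$ be the uniform law on these vectors, over all positions outside $\pi_v(S)$. The hypotheses of Lemma 1 hold.

Let $n_t$ count the points outside $S$ in the class of $t$, from $t$ onward. Let $H_t$ be $F_t$ minus the mean over these points. Then $\Psi_t^*g=H_t$ at revealed times, and the usual recursion for a sample variance gives
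$$\sum_{i\notin S}\check F_i^TM\check F_i=\sum_{t:\,n_t\ge2}\frac{n_t}{n_t-1}H_t^TMH_t .$$
Each term is $O(Vn^{\sigma-1})$. The omitted and rejected times thus contribute $O(V\delta n^\sigma)=o(1)$. At the other times, replacing $n_t/(n_t-1)$ by 1 also costs $o(1)$. The last term in Lemma 1 contributes at most $2\delta$.

Hence, with probability at least $1/2$, the sum is at most $(1+8\delta)(1+\epsilon)Q_S(g)+o(1)$ on $\mathcal G_S$. It is also at most 1, since $M\preceq I$. Together these give $\Omega_S\le2\epsilon$.

*Concentration.* Exchanging two values of one $\pi_v$, within a class and outside $S$, preserves the class means. It changes $\Omega_S$ by at most $4\kappa Vn^{\sigma-1}$. The martingale that reveals the at most $Vn$ values in turn has increments bounded by the same amount (Maurey, 1979). Azuma's inequality gives
$$\mathbb P\big(|\Omega_S-\mathbb E\Omega_S|>\epsilon\big)\le2\exp\Big(-\frac{\epsilon^2n^{1-2\sigma}}{32\kappa^2V^3}\Big).$$
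So $\mathbb E\Omega_S\le3\epsilon$, and $\Omega_S>4\epsilon$ has at most this probability. Since $V^3\le n^{3\sigma/4}$, we can take a union bound over the at most $(n+1)^{n^{1-3\sigma}}$ sets $S$. $\square$

**End of the proof.** Consider the values $\sigma=3^{-j}/200$ for $0\le j<\lceil\kappa^2/\epsilon^2\rceil$. Let $\sigma_0$ be the smallest, and put $a=\sigma_0\epsilon/8$. With probability at least $1-n^{-a}$, the event of Lemma 2 holds for $\sigma_0$ and that of Lemma 3 holds for each $\sigma$. Lemma 2 then gives $Q_S\succeq\epsilon I$ for every set $S$ of the sizes considered in Lemma 3.

Let $g$ have norm 1 and zero class means. The intervals $(n^{\sigma-1},n^{3\sigma-1}]$ are disjoint. For one of them, the entries of $g$ whose squares lie in it have total squared mass at most $\epsilon^2/\kappa^2$. Set these entries to zero to get $g'$. Let $S$ be the set of points with some $F_{iv}^2>n^{3\sigma-1}$. Then $|S|\le n^{1-3\sigma}$ and $g'\in\mathcal G_S$.

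Let $F'$ be the array of $g'$, with class means removed outside $S$. The bound $\Omega_S\le4\epsilon$ gives
$$\sum_iF_i'^TMF_i'\le A(g')+9\epsilon .$$
The class sums of $F$ outside $S$ are the negatives of those inside $S$. So the same centering moves $F$ by at most $\sqrt{2|S|/(pn)}=o(1)$. Therefore $|F'-F|\le\epsilon/\kappa+o(1)$, and also $|g'-g|\le\epsilon/\kappa$. Both quadratic forms have norm at most $\kappa$, so returning to $F$ and $g$ changes each side by at most $2\epsilon+o(1)$. This proves (11). $\square$

### Proof of Theorem 3

Rescale and reduce to (6) as above. Apply Lemma 1 in the direct sum of the $V$ Hilbert spaces, with $\zeta_{v,t}=k_v(x_t^{(v)},\cdot)$. Take for $\mu_v$ the average of the class-conditional laws of this vector. Evaluate the conclusion at $w=(\sqrt{\lambda_v}f^{(v)})_v$, for which $\Psi_t^*w=\Lambda^{1/2}(F_t-\bar F_{y_t})$.

Each term of the sum in Theorem 3 is at most $4\,\mathrm{tr}\Lambda$. Adding back the times in $B$, the sum is at most $(1+8\delta)\|w\|^2+5\delta n\,\mathrm{tr}\Lambda$. If $\|w\|^2\le4n\,\mathrm{tr}\Lambda$, this is at most $\|w\|^2+37\delta n\,\mathrm{tr}\Lambda$. Otherwise the sum is already less than $\|w\|^2$. $\square$
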